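# Smallest Explanations of Dominance in Scale-Invariant Maximum Margin Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference learnt by the maximum margin method can be justified by at most $n$ of the user's preference inputs, where $n$ is the number of features. Montazery and Wilson studied more cautious relations, which are invariant to the scaling of the inputs, of the features, or of both. We determine how far this sparsity survives, for linear models with consistent inputs. An explanation of an inferred preference is a non-empty subset of the inputs from which the same relation infers it. With rescaling of inputs, $n$ inputs still suffice. With both kinds of rescaling, the worst-case size of a smallest explanation is $\Theta(\sqrt n\,2^n)$. With rescaling of features alone, it is finite if and only if $n\le 3$: with four features, an inference can follow from arbitrarily many inputs and from no non-empty proper subset of them. The constructions also give unconditional memory lower bounds for testing dominance on a stream of inputs.

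## 1 Introduction

A system that infers a preference from a user's earlier comparisons may be asked which comparisons it relied on. For methods based on the Support Vector Machine [Cortes and Vapnik, 1995; Joachims, 2002] there is a short answer: with $n$ features, the weight vector is determined by at most $n$ support vectors. The same fact allows algorithms to work with a small subset of the data [Clarkson, 1995].

The maximum margin weight vector depends on how the data are scaled. Wilson and Montazery [2016] therefore considered the preferences that hold under every rescaling of the features. Montazery and Wilson [2017; 2021] added relations for rescaling of the preference inputs and for both rescalings together. Their characterisations give dominance tests with a constraint for every input. It is natural to ask whether these can be sharpened so that a few inputs account for each inference.

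We answer this question for all three relations. The table gives the worst-case size of a smallest subset of the inputs that reproduces an inference.

| What is rescaled | Inputs needed |
|---|---|
| Nothing, or the inputs | at most $n$ (Proposition 3) |
| Inputs and features | $\Theta(\sqrt n\,2^n)$ (Theorem 14) |
| Features, $n\le3$ | bounded by a constant (Theorem 7) |
| Features, $n\ge4$ | unbounded (Theorem 7) |

The first row is elementary, and the other three are our main results. The relations are non-monotonic, so deleting inputs can create inferences as well as destroy them. A lower bound must therefore exclude every small subset. Showing that each single deletion destroys the inference is not enough.

We know of no earlier bounds of this kind for the scale-invariant relations. Other notions of explanation have been studied for robust additive utility models [Belahcene et al., 2017] and for voting rules [Peters et al., 2020]. Our upper bound for simultaneous rescaling uses the classical sign elimination argument for elementary vectors [Rockafellar, 1969]. The antichain property that it yields is analogous to a known property of the maximal cubes of lopsided sets [Lawrence, 1983; Moran and Warmuth, 2016].

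Section 2 recalls the relations and defines explanations. Sections 3, 4 and 5 treat the rescaling of inputs, of features, and of both. Section 6 gives consequences for computation, and Section 7 concludes.

## 2 Preference Relations and Explanations

A statement that $a\in\mathbb R^n$ is preferred to $b$ is represented by the *preference input* $a-b$. For a finite set $\Lambda$ of inputs, let
$$\Lambda^{\ge}=\{w\in\mathbb R^n:\lambda\cdot w\ge1\text{ for all }\lambda\in\Lambda\}.$$
We assume throughout that $\Lambda$ is non-empty and *consistent*, meaning that $\Lambda^\ge\neq\emptyset$. An input $\lambda$ is *tight* at $u$ if $\lambda\cdot u=1$. We write $\mathrm{co}(\Lambda)$ for the set of non-negative combinations of $\Lambda$, $\mathrm{conv}(\Lambda)$ for its convex hull, and $\mathrm{sign}(u)\in\{-1,0,1\}^n$ for the sign vector of $u$. Carathéodory's theorem says that each element of $\mathrm{co}(\Lambda)$ is a non-negative combination of at most $n$ inputs.

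Each relation $R$ has a set of *scenarios*, and $\alpha\succcurlyeq^R_\Lambda\beta$ means that $u\cdot\alpha\ge u\cdot\beta$ for every scenario $u$. This depends only on $\gamma=\alpha-\beta$, and we write it as $\Lambda\vdash_R\gamma$.

- The maximum margin relation, $R=\mathrm{mm}$, has one scenario: the element $\omega_\Lambda$ of $\Lambda^\ge$ with least Euclidean norm.
- The cone relation, $R=\mathrm C$, has scenario set $\Lambda^\ge$. By Farkas' lemma, $\Lambda\vdash_{\mathrm C}\gamma$ if and only if $\gamma\in\mathrm{co}(\Lambda)$.
- The relations $\mathrm I$, $\mathrm F$ and $\mathrm{IF}$ require maximum margin preference under all strictly positive rescalings of the inputs, the features, and both, respectively. Their scenario sets are $\mathrm{SI}(\Lambda)$, $\mathrm{SF}(\Lambda)$ and $\mathrm{SIF}(\Lambda)$, and each contains $\omega_\Lambda$.

In particular, $\mathrm{SF}(\Lambda)$ consists of the minimisers of $\|\tau\odot w\|$ over $w\in\Lambda^\ge$, where $\odot$ is the pointwise product and $\tau$ ranges over the strictly positive vectors. We use the following characterisations.

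**Theorem 1** ([Montazery and Wilson, 2017], Theorems 9, 12 and 13; part (ii) derives from [Wilson and Montazery, 2016]).

(i) *$\mathrm{SI}(\Lambda)=\mathrm{co}(\Lambda)\cap\Lambda^\ge$.*

(ii) *$u\in\mathrm{SF}(\Lambda)$ if and only if $u\in\Lambda^\ge$ and $\mathrm{sign}(u)=\mathrm{sign}(\mu)$ for some non-negative combination $\mu$ of the inputs tight at $u$.*

(iii) *$u\in\mathrm{SIF}(\Lambda)$ if and only if $u\in\Lambda^\ge$ and $\mathrm{sign}(u)=\mathrm{sign}(\mu)$ for some $\mu\in\mathrm{co}(\Lambda)$.*

Since $0\notin\Lambda^\ge$, the vector $\mu$ in (ii) and (iii) is never zero.

**Example 1.** Let $\gamma=(1,-2)$. The single input $(2,-1)$ implies $\gamma$ under each of $\mathrm{mm}$, $\mathrm I$, $\mathrm F$ and $\mathrm{IF}$. If the input $(-1,2)$ is added, then $\omega_\Lambda=(1,1)$ and all four inferences are lost.

**Definition 1 (explanations).** Suppose that $\Lambda\vdash_R\gamma$. An *explanation* of this inference is a non-empty $\Delta\subseteq\Lambda$ with $\Delta\vdash_R\gamma$. It is *stable* if $\Delta'\vdash_R\gamma$ whenever $\Delta\subseteq\Delta'\subseteq\Lambda$. The inference is *irreducible* if $\Lambda$ is its only explanation.

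**Definition 2 ($h_R$).** Let $h_R(n)$ be the supremum, over all inferences $\Lambda\vdash_R\gamma$ in $\mathbb R^n$, of the size of a smallest explanation.

A smallest explanation gives an irreducible inference, so $h_R(n)$ is also the supremum of $|\Lambda|$ over irreducible inferences. An explanation may depend on $\gamma$ and need not be stable. Lower bounds on $h_R$ therefore apply also to stable explanations, and to subsets that preserve the whole relation.

**Lemma 2.** *The functions $h_{\mathrm F}$ and $h_{\mathrm{IF}}$ are non-decreasing.*

*Proof:* Append a zero coordinate to $\gamma$ and to every input. By Theorem 1, this just appends a zero to every scenario of every non-empty subset of the inputs. The explanations are unchanged. ∎

## 3 Rescaling of Preference Inputs

We begin with the three relations that have small explanations.

**Proposition 3.** *For $R\in\{\mathrm{mm},\mathrm C,\mathrm I\}$, every inference $\Lambda\vdash_R\gamma$ in $\mathbb R^n$ has a stable explanation with at most $n$ elements.*

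*Proof:* In each case we apply Carathéodory's theorem. If it returns the empty set, we use any single input instead.

For $\mathrm{mm}$, the optimality conditions say that $u\in\Lambda^\ge$ equals $\omega_\Lambda$ exactly when $u$ is a non-negative combination of inputs tight at $u$. Keep at most $n$ tight inputs that generate $\omega_\Lambda$. For $\mathrm C$, keep at most $n$ inputs that generate $\gamma$.

For $\mathrm I$, let $\Lambda^*=\{w:\lambda\cdot w\ge0\text{ for all }\lambda\in\Lambda\}$. If $w\in\mathrm{co}(\Lambda)\cap\Lambda^*$, then $\omega_\Lambda+tw\in\mathrm{SI}(\Lambda)$ for all $t\ge0$, so $\gamma\cdot w\ge0$. By duality of polyhedral cones, $\gamma=c+c'$ with $c\in\mathrm{co}(\Lambda)$ and $c'\in\Lambda^*$. Let $\Delta$ consist of at most $n$ inputs that generate $c$. Suppose $\Delta\subseteq\Delta'\subseteq\Lambda$ and $u\in\mathrm{SI}(\Delta')$. Then $c\cdot u\ge0$ because $u\in\Delta^\ge$, and $c'\cdot u\ge0$ because $u\in\mathrm{co}(\Lambda)$. ∎

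Without stability, we even have $h_{\mathrm{mm}}(n)=h_{\mathrm I}(n)=1$. Indeed, $\gamma\cdot\omega_\Lambda\ge0$ implies that $\gamma\cdot\lambda\ge0$ for some input $\lambda$, and under these two relations the scenarios of $\{\lambda\}$ are positive multiples of $\lambda$.

## 4 Rescaling of Features

### 4.1 Four Features

We construct a chain of inputs of two alternating kinds. Each input creates scenarios that violate the inference unless its neighbours in the chain are present.

Fix $m\ge2$, and let $N=2m$. For $i=1,\dots,m$, put
$$t_i=2i-1,\qquad p_i=\big(t_i^2,\ (N-t_i)^2\big).$$
We parametrise a strictly positive $x\in\mathbb R^2$ by $X=x(1)+x(2)>0$ and $z=Nx(2)/X\in(0,N)$. Every such pair $(X,z)$ occurs, and expanding gives
$$p_i\cdot x=X\big((t_i-z)^2+z(N-z)\big).\tag{1}$$

**Proposition 4.** *Let $\lambda_i=(2,-1,p_i)$ for odd $i$, and $\lambda_i=(-1,2,p_i)$ for even $i$. Let $\Lambda=\{\lambda_1,\dots,\lambda_m\}$ and $\gamma=(1,1,3,3)$. Then $\Lambda\vdash_{\mathrm F}\gamma$, and this inference is irreducible.*

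*Proof:* The set $\Lambda$ is consistent, since $(1,1,0,0)\in\Lambda^\ge$. Let $u=(s_1,s_2,x)\in\mathrm{SF}(\Lambda)$, with $\mu$ as in Theorem 1(ii). The last two coordinates of $\mu$ are positive, and so is the sum of the first two. Hence $x$ is strictly positive, and at least one of $s_1,s_2$ is positive. We have $\gamma\cdot u=s_1+s_2+3X$, which is positive if $s_1,s_2\ge0$.

Suppose that $s_2<0$, so that $s_1>0$. As $\mu(2)<0$, some $\lambda_i$ with $i$ odd is tight at $u$. The numbers $t_j$ with $j$ of a given parity are spaced four apart, the least is at most $3$, and the greatest is at least $N-3$. So $|t_j-z|<3$ for some even $j$. By (1),
$$0\le\lambda_j\cdot u-\lambda_i\cdot u<3(s_2-s_1)+9X.$$
Thus $\gamma\cdot u>s_2-s_1+3X>0$. The case $s_1<0$ is the same with the parities exchanged. Hence $\Lambda\vdash_{\mathrm F}\gamma$.

Now let $\Delta$ be a non-empty proper subset of $\Lambda$. There are $i,j$ with $|i-j|=1$, $\lambda_i\in\Delta$ and $\lambda_j\notin\Delta$. Assume that $i$ is odd; otherwise exchange the first two coordinates in what follows. Let $w=(1,-15,x)$, where $x$ has parameters $X=4$ and $z=t_j$, and put $\rho=33+4z(N-z)$. We evaluate the inputs using (1).

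- For odd $l$, we have $(t_l-z)^2\ge4$. So $\lambda_l\cdot w\ge17+16+4z(N-z)=\rho$, with equality for $l=i$.
- For even $l\ne j$, we have $(t_l-z)^2\ge16$. So $\lambda_l\cdot w\ge-31+64+4z(N-z)=\rho$.

Thus $w/\rho\in\Delta^\ge$, the input $\lambda_i$ is tight there, and $\mathrm{sign}(w)=\mathrm{sign}(\lambda_i)$. Hence $w/\rho\in\mathrm{SF}(\Delta)$. Since $\gamma\cdot w=-2$, the set $\Delta$ is not an explanation. ∎

### 4.2 Three Features

We next show that three features do not allow arbitrarily large irreducible inferences. The following lemma reduces the question to one about polygons.

**Lemma 5.** *The set $\mathrm{SF}(\Lambda)$ is connected.*

*Proof:* For strictly positive $\tau$, let $u_\tau$ be the unique minimiser of $\|\tau\odot w\|$ over $\Lambda^\ge$. If $\tau_l\to\tau$, then the points $u_{\tau_l}$ are bounded, and each of their limit points is a minimiser for $\tau$. So $\tau\mapsto u_\tau$ is continuous, and $\mathrm{SF}(\Lambda)$ is a continuous image of a connected set. ∎

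We make no attempt to optimise the constant in the next result.

**Proposition 6.** *$h_{\mathrm F}(3)\le1633$.*

*Proof:* Let $\Lambda\vdash_{\mathrm F}\gamma$ be an irreducible inference in $\mathbb R^3$ with $|\Lambda|\ge2$, so that $\gamma\neq0$. The polyhedron $P=\Lambda^\ge$ is three-dimensional. Since $\mathrm{SF}(\Lambda)$ depends only on $P$, no input is redundant, and the inputs correspond bijectively to the facets of $P$.

*Reduction to a plane.* Choose $u_0\in\mathrm{SF}(\Lambda)$. By Theorem 1(ii) and Carathéodory's theorem, there is $B\subseteq\Lambda$ with $1\le|B|\le3$ such that $u_0\in\mathrm{SF}(\Delta)$ whenever $B\subseteq\Delta\subseteq\Lambda$. If such a $\Delta$ differs from $\Lambda$, then $\mathrm{SF}(\Delta)$ also contains a point with $\gamma\cdot u<0$. By Lemma 5, it then meets the plane $H=\{u:\gamma\cdot u=-\varepsilon\}$ for every sufficiently small $\varepsilon>0$.

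Fix an $\varepsilon$ that works for all these finitely many $\Delta$, and for which $H$ contains no non-empty face of $P$. Then $\mathrm{SF}(\Lambda)\cap H=\emptyset$, and
$$B\subseteq\Delta\subseteq\Lambda\ \text{ and }\ \mathrm{SF}(\Delta)\cap H=\emptyset\quad\Longrightarrow\quad\Delta=\Lambda.\tag{2}$$

Let $Q=P\cap H$. If $Q$ is empty, then by Helly's theorem in the plane at most three inputs already exclude $H$, and (2) gives $|\Lambda|\le6$.

Otherwise, by the choice of $\varepsilon$, the plane $H$ crosses the relative interior of every face of $P$ that it meets. So $Q$ is a two-dimensional convex polygon, possibly unbounded. Its edges correspond bijectively to the set $E$ of inputs that are tight somewhere on $Q$. Write $\lambda_e$ for the input of edge $e$.

*Marking edges.* For each $\lambda\in B\cap E$, mark its edge. For each $\lambda\in B\setminus E$, we have $\lambda\cdot u>1$ on $Q$. By Helly's theorem, this inequality follows, within $H$, from the constraints of at most two edges, and we mark these. At most six edges are marked in total.

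Suppose that $E'\subseteq E$ contains the inputs of all marked edges, and let $\Delta=B\cup E'$. Then $\Delta^\ge\cap H$ is the polygon defined by $E'$, and no input in $B\setminus E$ is tight on it. Taking $E'=E$, Theorem 1(ii) gives $\mathrm{SF}(\Delta)\cap H=\emptyset$, so $\Lambda=B\cup E$ by (2). It remains to bound the number of edges. We may assume that there are at least three, so that the boundary of $Q$ is connected.

*Dividing the boundary.* Orient the boundary. Set aside the marked edges and the edges that meet a coordinate plane. A coordinate plane meets $H$ in at most a line, and a line meets at most four edges. So at most $18$ edges are set aside, and the others form at most $19$ sequences of consecutive edges.

The direction of travel turns monotonically through at most $2\pi$, so each of its three coordinates changes its sign value at most four times. Cut the sequences at the at most $12$ vertices where this happens. We obtain at most $31$ *runs*. Within a run, all points have the same sign vector, and all edge directions have the same sign vector.

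*Bounding a run.* We claim that no three edges of a run have inputs with the same sign vector. Suppose otherwise, and let $e$ and $f$ be the first and last of the three. Let $y$ be the end of $e$, and $y'$ the start of $f$. The directions in the run lie in an open half-plane, so the boundary turns through less than $\pi$ from $e$ to $f$. Hence the forward extension of $e$ meets the backward extension of $f$ at a point $v$.

Form $\Delta$ from $\Lambda$ by deleting the inputs of the edges strictly between $e$ and $f$. There is at least one such edge and none is marked, so $B\subseteq\Delta\ne\Lambda$. The polygon $Q'=\Delta^\ge\cap H$ is obtained from $Q$ by replacing the boundary arc from $y$ to $y'$ with the segments $[y,v]$ and $[v,y']$.

Every coordinate is monotone along this new path, so all its points have sign vector $\mathrm{sign}(y)=\mathrm{sign}(y')$. The only inputs of $\Delta$ that can be tight on it are $\lambda_e$ and $\lambda_f$, whose non-zero non-negative combinations all have sign vector $\mathrm{sign}(\lambda_e)$. This differs from $\mathrm{sign}(y)$, because $\lambda_e$ is tight at $y$ and $y\notin\mathrm{SF}(\Lambda)$. So the new path misses $\mathrm{SF}(\Delta)$.

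Any other boundary point of $Q'$ lies in $Q$, so if it were in $\mathrm{SF}(\Delta)$ it would be in $\mathrm{SF}(\Lambda)$. No input of $\Delta$ is tight in the interior of $Q'$. Hence $\mathrm{SF}(\Delta)\cap H=\emptyset$, contradicting (2). This proves the claim.

There are $26$ non-zero sign vectors, so a run has at most $52$ edges. Therefore $|\Lambda|\le3+18+31\cdot52=1633$. ∎

Propositions 4 and 6, with Lemma 2, give the exact threshold.

**Theorem 7.** *$h_{\mathrm F}(n)$ is finite if and only if $n\le3$.*

The bound for three features does not extend to stable explanations.

**Example 2.** Let $\Lambda$ consist of $(1,p_i)$ and $(-1,p_i)$ for $i=1,\dots,m$, and let $\gamma=(1,0,0)$. A scenario with $u(1)<0$ would have some $(-1,p_i)$ tight, and would then violate the constraint for $(1,p_i)$. So $\Lambda\vdash_{\mathrm F}\gamma$. Now delete $(1,p_i)$, and let $w=(-1,x)$ with $X=1$ and $z=t_i$. By (1), the remaining input having the least product with $w$ is $(-1,p_i)$, and this product is positive. Hence a positive multiple of $w$ is a scenario, and $\gamma\cdot w<0$. Every stable explanation therefore contains all $m$ inputs $(1,p_i)$.

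## 5 Simultaneous Rescaling of Features and Inputs

Both bounds in this section use the following standard theorem of the alternative.

**Lemma 8.** *Let $W\subseteq\mathbb R^d$ be finite, and let $\sigma\in\{-1,0,1\}^d$. Suppose that no $q\in\mathrm{conv}(W)$ has $\sigma(j)q(j)\le0$ for all $j$. Then there is $x$ with $\mathrm{sign}(x)=\sigma$ and $q\cdot x>0$ for all $q\in W$.*

*Proof:* If $W$ is empty, take $x=\sigma$. Otherwise, separate the compact set $\mathrm{conv}(W)$ from the closed cone $D=\{q:\sigma(j)q(j)\le0\text{ for all }j\}$. This gives $x$ with $q\cdot x>0$ on $W$ and $q\cdot x\le0$ on $D$. The latter implies that $\sigma(j)x(j)\ge0$ for all $j$, and that $x(j)=0$ when $\sigma(j)=0$. Now add a small positive multiple of $\sigma$ to $x$. ∎

### 5.1 Upper Bound

Say that $\nu$ *conforms to* $\mu$ if every non-zero coordinate of $\nu$ has the same sign as the corresponding coordinate of $\mu$. The *support* of a vector is the set of its non-zero coordinates.

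**Lemma 9.** *Every finite consistent $\Gamma\subseteq\mathbb R^n$ has a subset $\Gamma_0$, of size at most $n\binom n{\lfloor n/2\rfloor}$, with the following property. For every non-zero $\mu\in\mathrm{co}(\Gamma)$, some non-zero $\nu\in\mathrm{co}(\Gamma_0)$ conforms to $\mu$.*

*Proof:* Let $K=\mathrm{co}(\Gamma)\setminus\{0\}$. By consistency, $K$ is closed under addition. Call $\mu\in K$ *minimal* if every element of $K$ conforming to $\mu$ has the same sign vector as $\mu$. For every element of $K$ there is a minimal element conforming to it: take a conforming element with smallest support.

Let $\mu$ be minimal, and let $\nu\in K$ have its support inside that of $\mu$. We claim that $\mathrm{sign}(\nu)=\mathrm{sign}(\mu)$. If not, then $\nu$ does not conform to $\mu$, so $\nu(j)\mu(j)<0$ for some $j$. Take the least $t>0$ for which a coordinate in the support of $\mu$ vanishes in $\mu+t\nu$. Then $\mu+t\nu\in K$ conforms to $\mu$ and has smaller support, a contradiction.

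Thus distinct sign vectors of minimal elements have incomparable supports. By Sperner's theorem [Sperner, 1928], there are at most $\binom n{\lfloor n/2\rfloor}$ such sign vectors. For each, choose an element of $K$ with that sign vector, and put into $\Gamma_0$ at most $n$ elements of $\Gamma$ that generate it. ∎

**Proposition 10.** *Every inference $\Lambda\vdash_{\mathrm{IF}}\gamma$ in $\mathbb R^n$ has a stable explanation of size at most $n\binom n{\lfloor n/2\rfloor}$.*

*Proof:* Let $\Gamma=\Lambda\cup\{-\gamma\}$. If $\Gamma$ is inconsistent, then $\Lambda\vdash_{\mathrm C}\gamma$. Proposition 3 then gives the result, since every $\mathrm C$-inference is an $\mathrm{IF}$-inference.

Otherwise take $\Gamma_0$ from Lemma 9. Let $\Delta=\Gamma_0\cap\Lambda$, or any single input if this is empty. Suppose that $\Delta\subseteq\Delta'\subseteq\Lambda$, and that some $u\in\mathrm{SIF}(\Delta')$ has $\gamma\cdot u<0$. Then $\sigma=\mathrm{sign}(u)$ is the sign vector of an element of $\mathrm{co}(\Lambda)$.

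No $w$ with sign vector $\sigma$ has a positive product with every element of $\Gamma$, since a multiple of $w$ would then lie in $\mathrm{SIF}(\Lambda)$ and contradict $\Lambda\vdash_{\mathrm{IF}}\gamma$. By Lemma 8, some $\mu\in\mathrm{conv}(\Gamma)$ has $\sigma(j)\mu(j)\le0$ for all $j$. Consistency gives $\mu\ne0$. Take a non-zero $\nu\in\mathrm{co}(\Gamma_0)$ conforming to $\mu$. Then $\nu\cdot u\le0$. But every element of $\Gamma_0\subseteq\Delta'\cup\{-\gamma\}$ has a positive product with $u$, a contradiction. ∎

### 5.2 Lower Bound

We first turn the problem into one about the signs of two convex hulls. A *closed orthant* of $\mathbb R^d$ is a set $\{x:\sigma(j)x(j)\ge0\text{ for all }j\}$ with $\sigma\in\{-1,1\}^d$.

**Definition 3 (matched pairs).** Vectors $p,q$ are *compatible* if $p(j)q(j)\ge0$ for all $j$. A pair $(U',V')$ of finite sets is *matched* if every point of $\mathrm{conv}(U')$ is compatible with some point of $\mathrm{conv}(V')$, and vice versa.

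For $M>1$, put $a=(M,-1,M,-1)$ and $b=(-1,M,-1,M)$. For $U',V'\subseteq\mathbb R^d$, define
$$\Lambda(U',V')=\{(a,p):p\in U'\}\cup\{(b,-q):q\in V'\}\subseteq\mathbb R^{d+4}.$$
Let $\gamma=(1,1,0,\dots,0)$. Every one of these inputs has product $M-1>0$ with $\gamma$, so they are consistent.

**Lemma 11.** *Let $U,V\subseteq\mathbb R^d$ be finite and non-empty, and suppose that $\mathrm{conv}(U)$ and $\mathrm{conv}(V)$ meet the same closed orthants. For all sufficiently large $M$:*

(i) *$\Lambda(U,V)\vdash_{\mathrm{IF}}\gamma$;*

(ii) *if $U'\subseteq U$, $V'\subseteq V$ and $\Lambda(U',V')$ is an explanation, then $(U',V')$ is matched.*

*Proof:* Consider the map that exchanges coordinates 1 and 2, exchanges coordinates 3 and 4, and negates the last $d$ coordinates. It fixes $\gamma$, respects Theorem 1(iii), and exchanges the roles of $U$ and $V$. We use this symmetry in both parts.

(i) Let $u=(s,x)\in\mathrm{SIF}(\Lambda(U,V))$, with $s\in\mathbb R^4$. By symmetry, it is enough to show that $s(2)\ge0$. The vector $u$ has the same signs as some
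$$(1-\theta)(a,p)+\theta(b,-q),\qquad p\in\mathrm{conv}(U),\ q\in\mathrm{conv}(V),\ \theta\in[0,1].$$
Suppose that $s(2)<0$. Then $\theta<1/(M+1)$, so $\mathrm{sign}(s)=(1,-1,1,-1)$ and $b\cdot s<0$.

Let $O$ be a closed orthant containing $x$. It also contains $(1-\theta)p-\theta q$, which is within $\|p+q\|/(M+1)$ of $p$. The two hulls are compact, and each of the finitely many closed orthants missing $\mathrm{conv}(U)$ is at a positive distance from it. So, once $M$ exceeds a bound depending only on $U$ and $V$, the orthant $O$ meets $\mathrm{conv}(U)$. It therefore contains some $q'\in\mathrm{conv}(V)$. Now $q'\cdot x\ge0$, so $(b,-q')\cdot u<0$. This is impossible, because $(b,-q')$ is a convex combination of inputs.

(ii) By symmetry, suppose that $p\in\mathrm{conv}(U')$ is compatible with no point of $\mathrm{conv}(V')$. Apply Lemma 8 with $W=-V'$ and $\sigma=\mathrm{sign}(p)$. After scaling, we obtain $x$ with sign vector $\sigma$ and $-q\cdot x\ge2$ for all $q\in V'$. The choice of $x$ depends only on $(\sigma,V')$, for which there are finitely many possibilities. We may thus assume that $M>|p'\cdot x|$ for all $p'\in U$.

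Let $s=(\eta,-2\eta,1,-\eta)$, with $0<\eta<1/(3M+1)$. Then $a\cdot s>M$ and $b\cdot s=-1-(3M+1)\eta>-2$. So $u=(s,x)$ has a positive product with every element of $\Lambda(U',V')$. It also has the same signs as $(a,p)\in\mathrm{co}(\Lambda(U',V'))$. Hence a positive multiple of $u$ is a scenario. Since $\gamma\cdot u=-\eta<0$, the set $\Lambda(U',V')$ is not an explanation. ∎

We now construct $U$ and $V$ so that every non-empty matched pair of subsets is large. Fix $k\ge2$, and let $J=\{1,\dots,2k\}$. Write $e_j$ for the unit vectors of $\mathbb R^{2k}$, and $\mathbf 1_S$ for the indicator vector of $S\subseteq J$. Define
$$g_j=\big(k+\tfrac12\big)e_j-\mathbf 1_J\quad(j\in J),\qquad v_{T,j}=g_j-(k+1)\mathbf 1_{J\setminus T}\quad(j\in T\subseteq J,\ |T|=k).$$
Let $T_1=\{1,\dots,k\}$ and $T_2=J\setminus T_1$. For $i=1,2$, let $z_i$ be the average of the vectors $v_{T_i,j}$ with $j\in T_i$. It is positive on $T_i$ and negative elsewhere. For a parameter $L>1$, define subsets of $\mathbb R^{2k+2}$ by
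$$U=\{(g_j,1,-1),\ (g_j,-1,1):j\in J\},$$
$$V=\{(v_{T,j},-1,-1):|T|=k,\ j\in T\}\ \cup\ \{(z_1,L,-1),\ (z_2,-1,L)\}.$$
The last two coordinates will force $z_1$ and $z_2$ to be present. These will force every $g_j$, and the $g_j$ will force almost every $v_{T,j}$.

**Lemma 12.** *For sufficiently large $L$, the sets $\mathrm{conv}(U)$ and $\mathrm{conv}(V)$ meet the same closed orthants.*

*Proof:* For $S\subseteq J$, let $O_S\subseteq\mathbb R^{2k}$ consist of the vectors that are non-negative on $S$ and non-positive elsewhere. Every closed orthant of $\mathbb R^{2k+2}$ is the product of some $O_S$ with a closed quadrant. We show that each hull meets it if and only if $|S|\le k$.

If $|S|>k$, the coordinates of $g_j$ in $S$ sum to at most $k+\frac12-|S|<0$. The same bound holds for every $v_{T,j}$, and hence for $z_1$ and $z_2$. So neither hull meets the orthant.

If $|S|\le k$, there are $x\in\mathrm{conv}\{g_j\}$ and $x'\in\mathrm{conv}\{v_{T,j}\}$ that are positive on $S$ and negative elsewhere. For $S\ne\emptyset$, take the averages over $j\in S$, using a fixed $T\supseteq S$ for $x'$. For $S=\emptyset$, take the average of all the $g_j$, and $x'=(z_1+z_2)/2$.

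Now $(x,0,0)\in\mathrm{conv}(U)$. With $\varepsilon=1/(L+1)$, the point
$$(1-2\varepsilon)(x',-1,-1)+\varepsilon(z_1,L,-1)+\varepsilon(z_2,-1,L)$$
of $\mathrm{conv}(V)$ has its last two coordinates zero, and its first $2k$ coordinates lie in $O_S$ when $L$ is large. Since $(0,0)$ lies in every closed quadrant, both hulls meet the orthant. ∎

**Lemma 13.** *Let $U'\subseteq U$ and $V'\subseteq V$ be matched and not both empty. Then $(v_{T,j},-1,-1)\in V'$ for every $k$-element set $T\subseteq J$ other than $T_1$ and $T_2$, and every $j\in T$.*

*Proof:* Since the pair is matched, both sets are non-empty.

Suppose that $(z_2,-1,L)\notin V'$. Then the last coordinate is negative throughout $\mathrm{conv}(V')$, so $U'$ contains only vectors $(g_j,1,-1)$. The penultimate coordinate is then positive throughout $\mathrm{conv}(U')$, so $V'=\{(z_1,L,-1)\}$. But $z_1$ has $k\ge2$ positive coordinates, while $g_j$ is negative in all coordinates but one, so they are not compatible. This contradiction shows that $(z_2,-1,L)\in V'$. In the same way, $(z_1,L,-1)\in V'$.

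It follows that, for $i=1,2$, some point of $\mathrm{conv}(U')$ is non-negative on $T_i$. Since $g_l(j)=-1$ for $l\ne j$, every $g_j$ with $j\in T_1\cup T_2=J$ occurs in an element of $U'$.

Now fix $T\notin\{T_1,T_2\}$ and $j\in T$. For each $l\in T$, choose an element of $U'$ in which $g_l$ occurs. Their average is positive on $T$, so some point of $\mathrm{conv}(V')$ is non-negative on $T$. The linear function
$$\varphi(x)=x(j)+\sum_{l\in T}x(l)$$
is therefore non-negative at some element of $V'$.

We have $\varphi(g_l)\le(k-\frac12)+\frac12=k$ for every $l$. If $T'\ne T$, then $T$ has an element outside $T'$, so $\varphi(v_{T',l})\le k-(k+1)<0$. In particular, $\varphi(z_1)$ and $\varphi(z_2)$ are negative. For $l\in T\setminus\{j\}$, we have $\varphi(v_{T,l})=-1+\frac12<0$. The only element of $V$ that remains is $(v_{T,j},-1,-1)$. ∎

Combining the two subsections gives the order of growth.

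**Theorem 14.** *For $n\ge10$ and $k=\lfloor n/2\rfloor-3$,*
$$k\left(\binom{2k}{k}-2\right)\ \le\ h_{\mathrm{IF}}(n)\ \le\ n\binom{n}{\lfloor n/2\rfloor}.$$
*In particular, $h_{\mathrm{IF}}(n)=\Theta(\sqrt n\,2^n)$. The same bounds hold if explanations are required to be stable.*

*Proof:* The upper bound is Proposition 10. For the lower bound, choose $L$ as in Lemma 12, and then $M$ as in Lemma 11. We obtain an inference $\Lambda(U,V)\vdash_{\mathrm{IF}}\gamma$ with $2k+6\le n$ features. By Lemmas 11(ii) and 13, every explanation contains $k\big(\binom{2k}k-2\big)$ distinct inputs. Lemma 2 extends this to $n$ features. The order of growth follows from $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. ∎

## 6 Computation of Inferences

The cone and maximum margin relations are decided by a linear and a convex quadratic program, respectively, in $n$ variables. For fixed $n$, such programs with $m$ constraints of $O(\log m)$ bits each can be solved by a randomised algorithm in $O(\log m)$ passes over the data, using memory polylogarithmic in $m$ [Clarkson, 1995; Assadi et al., 2019]. Large irreducible inferences limit what any algorithm of this kind can achieve, whether or not it works by storing inputs.

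We use the following theorem. If two parties each hold a subset of an $\ell$-element set, then deciding whether the subsets are disjoint, with error probability at most $1/3$, requires $\Omega(\ell)$ bits of communication [Kalyanasundaram and Schnitger, 1992; Razborov, 1992].

**Corollary 15.** *Consider randomised algorithms that are given $\gamma$, make $r$ passes over a list of consistent inputs (with repetitions allowed), and decide dominance with error probability at most $1/3$.*

(i) *For $\mathrm F$, they need $\Omega(m/r)$ bits of memory on lists of length at most $2m$, even with four features and integer entries of absolute value at most $4m^2$.*

(ii) *For $\mathrm{IF}$ with $n$ features, they need $\Omega(\sqrt n\,2^n/r)$ bits of memory on lists of length $O(\sqrt n\,2^n)$.*

*Proof:* Take an irreducible inference $\Lambda\vdash_R\gamma$ from Proposition 4 or Theorem 14, and fix $\lambda_0\in\Lambda$. Given $A_1,A_2\subseteq\Lambda\setminus\{\lambda_0\}$, the first party lists $\Lambda\setminus A_1$ and the second lists $\Lambda\setminus A_2$. The combined list represents the non-empty set $\Lambda\setminus(A_1\cap A_2)$. By irreducibility, this implies $\gamma$ if and only if $A_1\cap A_2=\emptyset$. The parties can simulate the algorithm by sending its memory at most $2r$ times. So the memory is $\Omega(|\Lambda|/r)$. ∎

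## 7 Summary and Discussion

The three scale-invariant relations have similar definitions, but they differ greatly in how much of the data a single inference can depend on. Rescaling the inputs preserves the bound of $n$ that holds for support vectors. Rescaling both inputs and features raises the worst case to $\Theta(\sqrt n\,2^n)$. Rescaling only the features leaves no bound at all once there are four features.

This is the same order as that of the average running times reported by Montazery and Wilson [2017]. Our results, however, concern explanation size and memory in the worst case, and they do not give super-linear lower bounds on running time.

It would be interesting to find the exact value of $h_{\mathrm F}(3)$, to close the constant-factor gap in Theorem 14, and to study explanations for soft margin versions of the relations.

## References

[Assadi et al., 2019] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *Proc. PODS*, 2019.

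[Belahcene et al., 2017] K. Belahcene, C. Labreuche, N. Maudet, V. Mousseau, and W. Ouerdane. Explaining robust additive utility models by sequences of preference swaps. *Theory and Decision*, 82:151–183, 2017.

[Clarkson, 1995] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[Cortes and Vapnik, 1995] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

[Joachims, 2002] T. Joachims. Optimizing search engines using clickthrough data. In *Proc. KDD*, pages 133–142, 2002.

[Kalyanasundaram and Schnitger, 1992] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

[Lawrence, 1983] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104(1):155–173, 1983.

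[Montazery and Wilson, 2017] M. Montazery and N. Wilson. Dominance and optimisation based on scale-invariant maximum margin preference learning. In *Proc. IJCAI*, pages 1209–1215, 2017.

[Montazery and Wilson, 2021] M. Montazery and N. Wilson. Scaling-invariant maximum margin preference learning. *International Journal of Approximate Reasoning*, 128:69–101, 2021.

[Moran and Warmuth, 2016] S. Moran and M. K. Warmuth. Labeled compression schemes for extremal classes. In *Proc. ALT*, 2016.

[Peters et al., 2020] D. Peters, A. D. Procaccia, A. Psomas, and Z. Zhou. Explainable voting. In *Proc. NeurIPS*, 2020.

[Razborov, 1992] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

[Rockafellar, 1969] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.

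[Sperner, 1928] E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27:544–548, 1928.

[Wilson and Montazery, 2016] N. Wilson and M. Montazery. Preference inference through rescaling preference learning. In *Proc. IJCAI*, pages 2203–2209, 2016.
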